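\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, amsmath, hyperref, fullpage}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Quotient of subspace estimates for quasi-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask in how many dimensions the small ball problem for a quasi-norm is a Euclidean problem, and answer in two steps. First, by a Fourier argument, every compact subset of the Euclidean unit ball of relative volume $\delta>0$ has a projection of rank $\lfloor n/5\rfloor$ which contains the centered ball of radius $c\delta^{2/n}$. Second, an $n$-dimensional quasi-normed space with closed unit ball $K$ and quasi-triangle constant $C_K$ has, for every $1\le d<n$, a $d$-dimensional quotient of a subspace at distance at most $C(1-d/n)^{-C\log(2C_K)}$ from $\ell_2^d$. The distance can be made at most $1+\eps$ when $d\le c\eps^4n/\log(2C_K)$. For $C_K\ge2$, the factor $\log(2C_K)$ has the optimal order in both statements.
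\end{abstract}

\maketitle

\section{Introduction}

Fix a quasi-norm $\|\cdot\|$ on $\R^n$ whose unit ball $K$ is closed, and let $C_K\ge1$ be the least constant for which
\[
\|x+y\|\le C_K\big(\|x\|+\|y\|\big),\qquad x,y\in\R^n.
\]
Many bounds on the small ball probability $\p(\|X\|\le t)$ of a random vector $X$ were first proved for the Euclidean norm. Friedland, Giladi and Gu\'edon extended some of them to quasi-norms by means of the following inequality, in which $\phi_X$ is the characteristic function of $X$.

\begin{thm}[{\cite[(1.4)]{FGG16}}]\label{thm fgg}
For every $t>0$,
\[
\p\big(\|X\|\le t\big)\le\frac{|K|}{\gamma_n(K)}\left(\frac{C_Kt}{\pi}\right)^n\int_{\R^n}|\phi_X(\xi)|e^{-t^2|\xi|_2^2/2}\,d\xi .
\]
\end{thm}

Here the lack of convexity costs a factor $C_K$ in every dimension. Comparing $K$ directly with a Euclidean ball costs the distance between the two; see \cite[Section 2.3]{FGG17}. We ask how many dimensions can be kept if nothing is to be lost.

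To make this precise, let $D_d(K)$ be the infimum of all $D$ for which there are a subspace $E\subseteq\R^n$ and a linear map $Q:E\to\R^d$ with
\begin{align}\label{def D}
B_2^d\subseteq Q(K\cap E)\subseteq DB_2^d .
\end{align}
That is, $D_d(K)$ is the least distance from $\ell_2^d$ to a quotient of a subspace of $(\R^n,\|\cdot\|)$. Under \eqref{def D}, every random vector $X$ in $E$ satisfies
\[
\p\big(|QX|_2\le t\big)\le\p\Big(\inf_{z\in\ker Q}\|X-z\|\le t\Big)\le\p\big(|QX|_2\le Dt\big),
\]
so all Euclidean small ball estimates pass to the quotient quasi-norm.

\smallskip

For norms, Milman's quotient of subspace theorem \cite{Mil85} bounds $D_d(K)$ in terms of $d/n$. Gordon and Kalton \cite{GK94} proved that for quasi-norms it is bounded in terms of $d/n$ and $C_K$. Further results on sections and projections of quasi-convex bodies appear in \cite{LMP99,GL00}. The usual way to pass from a net of a ball to the whole ball is to sum a geometric series. In a $p$-normed space, where $1/p=\log_2(2C_K)$, this costs a factor $(1-2^{-p})^{-1/p}$, which grows faster than any power of $C_K$.

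\smallskip

A similar factor appears in the theory of $M$-ellipsoids. Milman's reverse Brunn-Minkowski inequality \cite{Mil86} was extended to $p$-norms in \cite{BBP95}, and Litvak \cite{Lit98} showed that its constant lies between $a^{1/p}$ and $C^{\log(2/p)/p}$, with $a>1$ absolute. We know of no earlier dimension-free bound on $D_{\lfloor n/2\rfloor}(K)$ which is polynomial in $C_K$. Nor do we know of an earlier result that keeps $D_d(K)$ below an absolute constant when $d/n$ is as large as a negative power of $C_K$.

\smallskip

We prove that for $1\le d<n$,
\begin{align}\label{main}
D_d(K)\le C\left(1-\frac dn\right)^{-C\log(2C_K)},
\end{align}
and that $D_d(K)\le1+\eps$ when $d\le c\eps^4n/\log(2C_K)$. Up to absolute constants, the answer to the question above is therefore $n/\log(2C_K)$. These bounds are Theorem \ref{thm qs} in Section \ref{sec qs}, where we also show that the order of the exponent is optimal for $C_K\ge2$.

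The proof uses neither duality nor nets of the Euclidean sphere. In \cite{FGG16}, Sobolev smoothness of a density shows that small balls have little mass. We use smoothness to show that \emph{every} small ball in a large region has positive mass. This yields Euclidean balls inside projections of arbitrary compact sets of positive volume, which is Theorem \ref{thm proj} in Section \ref{sec proj}.

\smallskip

\noindent{\bf Notation.} The letters $c,C$ stand for positive absolute constants that may change from line to line. We write $|\cdot|_2$ for the Euclidean norm, $|A|$ for volume, $\omega_n=|B_2^n|$, and $\gamma_n$ for the law of a standard Gaussian vector $G$. For a subspace $H$, $B_H$ is its Euclidean unit ball and $P_H$ is the orthogonal projection onto it. $N(A,B)$ is the least number of translates of $B$ that cover $A$. Finally, $L=\log_2(2C_K)\ge1$.

\section{Projections of compact sets}\label{sec proj}

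The sets in this section need not be convex, symmetric or star-shaped.

\begin{thm}\label{thm proj}
Let $A\subseteq B_2^n$ be compact, with $|A|=\delta\omega_n>0$.
\begin{enumerate}
\item[(a)] If $1\le d\le n/5$, then some subspace $H$ of dimension $d$ satisfies
\[
P_HA\supseteq c\,(d/n)^2\,\delta^{2/n}B_H.
\]
\item[(b)] If $1\le m<n$, then some subspace $H$ of codimension $m$ satisfies
\[
P_H(A-A)\supseteq c\,(m/n)\,\delta^{1/m}B_H.
\]
\item[(c)] If $n=5d$, $0<\eps<1$ and $1-\delta\le(c_0\eps)^n$, where $c_0\in(0,1)$ is a suitable absolute constant, then some subspace $H$ of dimension $d$ satisfies $P_HA\supseteq(1-\eps)B_H$.
\end{enumerate}
\end{thm}

It is well known that typical projections of low rank have smooth densities, and hence interior points; see Falconer \cite{Fal80} and Peres and Schlag \cite{PS00}. However, using only the first derivative loses a factor of order $n$ in the radius. We avoid this loss by allowing the density to vanish and counting its zeros.

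\begin{lem}[Every small ball is charged]\label{lem holes}
Let $Y$ be a random vector in $\R^d$ and $\beta\ge1$ an integer such that
\[
S=(2\pi)^{-d}\int_{\R^d}|\phi_Y(\xi)|\,|\xi|_2^\beta\,d\xi<\infty .
\]
Let $f$ be the continuous density of $Y$, and suppose that $f(y_0)>0$. Then the support of $Y$ contains the closed ball with center $y_0$ and radius $r=(\beta!\,f(y_0)/S)^{1/\beta}$.
\end{lem}

\begin{proof}
For a unit vector $\theta$, put $u(t)=f(y_0+t\theta)$. By Fourier inversion, $u$ is of class $C^\beta$ and $|u^{(\beta)}|\le S$. If $u$ had distinct zeros $t_1,\dots,t_\beta\in(0,r)$, the remainder formula for Lagrange interpolation would give
\[
f(y_0)=u(0)\le\frac S{\beta!}\,t_1\cdots t_\beta<\frac{Sr^\beta}{\beta!}=f(y_0).
\]
So $f$ has finitely many zeros on each radius of the ball, and $\{f>0\}$ is dense in the ball.
\end{proof}

The required smoothness comes from the averaging argument of \cite{Fal80}, in which we keep track of the dimension. We use the standard bounds
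\begin{align}\label{volumes}
\frac{\omega_d}{\omega_n}\le\left(\frac n\pi\right)^{(n-d)/2}\quad(0\le d\le n),\qquad\omega_d\le\left(\frac{2\pi e}d\right)^{d/2}.
\end{align}

\begin{prp}\label{prp average}
Let $X$ be uniformly distributed on a subset of $\R^n$ of volume $\delta\omega_n>0$, and let $H$ be a uniformly random subspace of dimension $d=n-m\ge1$. Then
\begin{align}\label{L2}
\E\int_H|\phi_X(\xi)|^2|\xi|_2^m\,d\xi\le\frac{(2\pi)^n\omega_d}{\delta\omega_n^2}.
\end{align}
If moreover $0\le\beta\le d\le n/5$ and $T=2n\delta^{-1/n}$, then
\begin{align}\label{L1}
\E\int_H|\phi_X(\xi)|\,|\xi|_2^\beta\,d\xi\le2\omega_dT^{\beta+d}.
\end{align}
\end{prp}

\begin{proof}
In polar coordinates, the left side of \eqref{L2} equals $\frac{d\omega_d}{n\omega_n}\int_{\R^n}|\phi_X|^2$. By Plancherel's identity, the last integral is $(2\pi)^n/(\delta\omega_n)$. This proves \eqref{L2}, and by \eqref{volumes} its right side is at most $\omega_dT^n$.

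The region $|\xi|_2\le T$ contributes at most $\omega_dT^{\beta+d}$ to \eqref{L1}. Since $m-d-2\beta\ge d$,
\[
\int_{\{\xi\in H:\,|\xi|_2>T\}}|\xi|_2^{2\beta-m}\,d\xi\le\omega_dT^{2\beta+d-m}.
\]
By the Cauchy-Schwarz inequality and \eqref{L2}, the region $|\xi|_2>T$ therefore also contributes at most $\omega_dT^{\beta+d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm proj}]
Let $X$ be uniform on $A$. The characteristic function of $P_HX$ is the restriction of $\phi_X$ to $H$.

(a) Let $T=2n\delta^{-1/n}$ and $\rho=(d/(2eT))^2<1$. Put
\[
q(H)=\frac{\p(|P_HX|_2\le\rho)}{\omega_d\rho^d},\qquad S(H)=(2\pi)^{-d}\int_H|\phi_X(\xi)|\,|\xi|_2^d\,d\xi .
\]
The $d$-dimensional marginal of the uniform measure on $\mathbb S^{n-1}$ has a radially non-increasing density, because $n-d\ge2$. Hence, for fixed $x\in B_2^n$ and random $H$, the event $|P_Hx|_2\le\rho$ has probability at least $\rho^d$. It follows that $\E q(H)\ge1/\omega_d$. On the other hand, $\E S(H)\le2\omega_d(T^2/2\pi)^d$ by \eqref{L1}. So there is $H$ with $S(H)<\infty$ and
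\[
\frac{q(H)}{S(H)}\ge\frac{(2\pi)^d}{2\omega_d^2T^{2d}}\ge\frac12\left(\frac d{eT^2}\right)^d.
\]
The density of $P_HX$ is at least $q(H)$ at some point $y_0\in\rho B_H$. By Lemma \ref{lem holes} with $\beta=d$, the compact set $P_HA$ contains the ball around $y_0$ of radius $\frac12(d/(eT))^2=2\rho$. In particular, it contains $\rho B_H$.

(b) Choose $H$ for which the integral in \eqref{L2} is at most its mean, and let $Y=P_H(X-X')$, where $X'$ is an independent copy of $X$. Then $\phi_Y=|\phi_X|^2$ on $H$. The value $f(0)$ of the density of $Y$ is the squared $L_2$ norm of a probability density on $B_H$, so $f(0)\ge1/\omega_d$. Taking $\beta=m$ in Lemma \ref{lem holes} and using \eqref{volumes},
\[
\frac{f(0)}S\ge\frac{\delta\,\omega_n^2}{(2\pi)^m\omega_d^2}\ge\frac\delta{(2n)^m}.
\]
Thus $P_H(A-A)$ contains $\frac m{2en}\delta^{1/m}B_H$.

(c) Let $O$ be the complement of $A$ in the open unit ball, and let $\eta=1-\delta$. If $\eta=0$, then $O$ is empty and there is nothing to prove. Otherwise apply \eqref{L1}, with $\beta=0$, to the uniform distribution on $O$. By Fourier inversion and Stirling's formula, some $H$ satisfies
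\[
|O\cap(y+H^\perp)|\le2\eta^{4/5}\omega_n\omega_d\,(n/\pi)^d\le C^n(c_0\eps)^{4d}\omega_{4d}
\]
for almost every $y\in H$. As $O$ is open, the left side is lower semicontinuous in $y$, so the bound holds for every $y$. If $|y|_2\le1-\eps$, the section of the open unit ball by $y+H^\perp$ has volume at least $\eps^{2d}\omega_{4d}$. For $c_0$ small enough, this section is not contained in $O$, and so it meets $A$.
\end{proof}

\section{Quotient of subspace type estimates}\label{sec qs}

We return to the quasi-norm, and to the quantity $D_d(K)$ defined by \eqref{def D}.

\begin{thm}\label{thm qs}
Let $\|\cdot\|$ be a quasi-norm on $\R^n$ with closed unit ball $K$, let $L=\log_2(2C_K)$, and let $1\le d<n$.
\begin{enumerate}
\item[(a)] $D_d(K)\le C(1-d/n)^{-CL}$.
\item[(b)] If $0<\eps<1$ and $d\le c\eps^4n/L$, then $D_d(K)\le1+\eps$.
\end{enumerate}
\end{thm}

\subsection{Covering numbers and Fisher information}

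We begin by choosing the Euclidean structure. Regular $M$-ellipsoids were constructed for norms by Pisier \cite{Pis89} and for $p$-norms in \cite{BBP95}. We need a version with the following dependence on $L$.

\begin{lem}[Covering]\label{lem cover}
There is a centered ellipsoid $\mathcal E$ such that for every $1\le m\le n$, with $t_m=(2n/m)^{CL}$,
\[
N(K,t_m\mathcal E)\le e^{2Lm}\qquad\text{and}\qquad N(\mathcal E,t_mK)\le e^{2Lm}.
\]
\end{lem}

The proof uses the differential entropy $h$. It is convenient to let a bounded random vector $Y$ carry a \emph{label}, that is, a random element $U$ on which everything is conditioned. In particular, $h(Y)$ means $h(Y\,|\,U)$. A sum of independent labelled vectors carries all their labels. If $Y$ is multiplied by an independent random scalar, the scalar is added to the label. With $G$ independent of $(Y,U)$, define
\[
M_Y(r)=\mathrm{Cov}\big(\E[G\,|\,Y+rG,U]\big),\qquad r>0.
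\]
This is $r^2$ times the conditional Fisher information matrix of $Y+rG$. Conditional expectation decreases covariance, so for $a>0$ and $Y'$ independent of $Y$,
\begin{align}\label{M basic}
0\le M_Y(r)\le\Id,\qquad M_{aY}(ar)=M_Y(r),\qquad M_{Y+Y'}(r)\le M_Y(r).
\end{align}
De Bruijn's identity \cite{Sta59}, in matrix form, says that the gradient of $\Sigma\mapsto h(Y+\Sigma^{1/2}G)$ at $r^2\Id$ is $M_Y(r)/(2r^2)$. If the conditional densities of $Y$ are uniformly bounded, it integrates to
\begin{equation}\label{de Bruijn}
\begin{aligned}
h(Y+tG)-h(Y)&=\int_0^t\tr M_Y(r)\,\frac{dr}r,\\
h(Y+tG)-h(tG)&=\int_t^\infty\big(n-\tr M_Y(r)\big)\frac{dr}r .
\end{aligned}
\end{equation}
We shall also use submodularity of the entropy of independent sums \cite{Mad08}:
\begin{align}\label{submod}
h(X_1+X_3)\le h(X_1+X_2+X_3)\le h(X_1+X_2)+h(X_2+X_3)-h(X_2).
\end{align}

The next inequality says that $M_Y(r)$ is close to a projection, unless it changes under dilation or under convolution. The use of Hermite polynomials in this setting goes back to Brown \cite{Bro82}. Related estimates for log-concave vectors are in \cite{EM20}, and the idea of extracting linear structure from small entropy doubling is central to \cite{GGMT25}.

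\begin{prp}\label{prp fisher}
Let $Y'$ be an independent copy of a bounded labelled vector $Y$, and let $S=(Y+Y')/\sqrt2$ and $M=M_Y(r)$. Then
\[
\tr\big(M(\Id-M)\big)\le2\tr\big(M_Y(\sqrt2r)-M\big)+32\tr\big(M-M_S(r)\big).
\]
\end{prp}

\begin{proof}
By scaling, assume that $r=1$. Let $z=(Y,U)$ and $g=\E[G\,|\,Y+G,U]$, so that $\E gg^T=\E gG^T=M$. Primes refer to an independent copy of $(z,G)$. Put $\bar G=(G+G')/\sqrt2$ and
\[
\psi=\E[g+g'\,|\,S+\bar G,U,U']=\sqrt2\,\E[\bar G\,|\,S+\bar G,U,U'].
\]
Then
\[
\Delta:=\E|g+g'-\psi|_2^2=2\tr\big(M-M_S(1)\big).
\]
Decompose $g=\E[g\,|\,z]+MG+e_z(G)$. We claim that
\begin{align}\label{remainder}
\E|e_z(G)|_2^2\le\Delta .
\end{align}
Each function $e_z$ has mean zero under $\gamma_n$. Their average $\bar e$ over $z$ is also orthogonal to linear functions, because $\E gG^T=M$. The operator $\mathcal T$ defined by $\mathcal Te(\bar G)=\E[e(G)\,|\,\bar G]$ multiplies Hermite polynomials of degree $k$ by $2^{-k/2}$. Hence the projection of $e_z(G)+e_{z'}(G')$ onto the functions of $(z,z',\bar G)$ has squared norm
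\[
4\|\mathcal T\bar e\|_{L_2(\gamma_n)}^2+2\E\|\mathcal T(e_z-\bar e)\|_{L_2(\gamma_n)}^2
\le\|\bar e\|_{L_2(\gamma_n)}^2+\E\|e_z-\bar e\|_{L_2(\gamma_n)}^2=\E|e_z(G)|_2^2 .
\]
Before projecting, the squared norm is $2\E|e_z(G)|_2^2$. Since $e_z(G)+e_{z'}(G')$ differs from $g+g'-\psi$ by a function of $(z,z',\bar G)$, \eqref{remainder} follows.

Now let $V=Y+G+G'$ and
\[
\zeta=g+MG'=(g+g'-\psi)-e_{z'}(G')+\big(\psi-\E[g'\,|\,z']\big).
\]
The last bracket is a function of $(V,U,z')$, and $z'$ is independent of $(\zeta,V,U)$. By \eqref{remainder}, the covariance matrix $R$ of $\zeta-\E[\zeta\,|\,V,U]$ therefore has trace at most $4\Delta$. Since $\E[\zeta\,|\,V,U]=(\Id+M)\E[G\,|\,V,U]$,
\[
R=M+M^2-\tfrac12(\Id+M)M_Y(\sqrt2)(\Id+M).
\]
Multiplying $R\ge0$ on both sides by $(\Id+M)^{-1}$ does not increase its trace, and so
\[
2\tr\big(M(\Id+M)^{-1}\big)\le\tr M_Y(\sqrt2)+8\Delta .
\]
It remains to note that $\frac{2x}{1+x}\ge x+\frac12x(1-x)$ for $0\le x\le1$.
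\end{proof}

\begin{proof}[Proof of Lemma \ref{lem cover}]
Let $p=1/L$. By the Aoki-Rolewicz theorem (see \cite[Section 1]{BBP95}), $\|\cdot\|$ is $4^L$-equivalent to a $p$-norm. We may thus assume that $\|x+y\|^p\le\|x\|^p+\|y\|^p$.

\smallskip

\noindent{\bf Step 1: A self-similar vector.} Let $\kappa=16^{-L}$. Let $X$ be uniform on $K$, and let $\Theta,\Theta'$ be independent scalars whose logarithms are uniform on $(\log\kappa,0]$. Define a labelled vector $Y$ by
\begin{align}\label{self similar}
Y=X+\kappa Y_1+\sqrt2\kappa Y_2+\frac\kappa{\sqrt2}\big(Y_3+\Theta'Y_4\big),
\end{align}
where $Y_1,\dots,Y_4$ are copies of $Y$ and all the variables on the right are independent. Explicitly, iterating \eqref{self similar} gives a series indexed by a tree, and the label consists of all the copies of $\Theta'$. The $p$-th powers of the four coefficients add up to less than $1/2$. So the series converges and $\|Y\|^p\le2$. The conditional densities of $Y$ are at most $1/|K|$.

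Put $Z=\Theta Y$, and for $j\in\mathbb Z$ let
\begin{align}\label{window}
M_j=M_Z(\kappa^{-j})=\frac1{L\log16}\int_{\kappa^{-j}}^{\kappa^{-j-1}}M_Y(r)\,\frac{dr}r,\qquad a_j=\tr M_j .
\end{align}
With $Z'$ an independent copy of $Z$, we have
\begin{align}\label{three}
M_j\le M_{j+1},\qquad M_Z(\sqrt2\kappa^{-j})\le M_{j+1},\qquad M_{(Z+Z')/\sqrt2}(\kappa^{-j})\ge M_{j-2}.
\end{align}
The first two inequalities follow from \eqref{M basic}, using the summands $\kappa Y_1$ and $\sqrt2\kappa Y_2$. For the third, let $\Theta''$ be whichever of $\Theta\Theta'$ and $\Theta\Theta'/\kappa$ lies in $(\kappa,1]$. It is an independent copy of $\Theta$. Both $Y_3$ and $Y_4$ have a copy of $\kappa Y$ as an independent summand. Hence, given $\Theta$ and $\Theta'$, the vector $Z$ has an independent summand $\kappa^2(\Theta Y'+\Theta''Y'')/\sqrt2$, where $Y',Y''$ are independent copies of $Y$. Now apply \eqref{M basic} and average over $\Theta$ and $\Theta'$.

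Proposition \ref{prp fisher}, applied to $Z$, and \eqref{three} give
\begin{align}\label{recursion}
\tr\big(M_j(\Id-M_j)\big)\le32(a_{j+1}-a_{j-2}).
\end{align}

\smallskip

\noindent{\bf Step 2: The position.} In the spirit of Bobkov's description of $M$-position \cite{Bob11}, we choose the best fitting Gaussian. For positive definite $\Sigma$, let $G_\Sigma=\Sigma^{1/2}G$ and
\[
\Phi(\Sigma)=\big[h(Z+G_\Sigma)-h(G_\Sigma)\big]+\big[h(Z+G_\Sigma)-h(Z)\big].
\]
Both brackets are mutual informations, so they are non-negative and decrease under linear maps. Hence
\[
\Phi(\Sigma)\ge\big|h(\langle Z,v\rangle)-\tfrac12\log(2\pi e\langle\Sigma v,v\rangle)\big|
\]
for every unit vector $v$. The entropies $h(\langle Z,v\rangle)$ are bounded uniformly in $v$, so $\Phi$ attains its minimum. Replacing $K$ by a linear image, we may assume that it does so at $\Id$. The gradient of $\Phi$ there is $M_0-\Id/2$, and therefore $M_0=\Id/2$.

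By \eqref{three}, $M_j\ge\Id/2$ for $j\ge0$ and $M_j\le\Id/2$ for $j\le0$. So \eqref{recursion} yields
\[
n-a_{j+1}\le64(a_{j+1}-a_{j-2})\quad(j\ge0),\qquad a_{j-2}\le64(a_{j+1}-a_{j-2})\quad(j\le0).
\]
Equivalently, $n-a_{j+1}\le\frac{64}{65}(n-a_{j-2})$ in the first case, and $a_{j-2}\le\frac{64}{65}a_{j+1}$ in the second. Thus $n-a_j$ and $a_{-j}$ are at most $Cne^{-cj}$ for $j\ge0$. Fix $j\ge0$ and put $t=\kappa^{-j}$. By \eqref{de Bruijn} and \eqref{window},
\begin{align}\label{decay}
h(Y+G/t)-h(Y)\le CLne^{-cj},\qquad h(Y+tG)-h(tG)\le CLne^{-cj}.
\end{align}

\smallskip

\noindent{\bf Step 3: Covering numbers.} Let $\mathcal E=\sqrt nB_2^n$. Take a maximal set $\mathcal N\subseteq\mathcal E$ whose distinct points satisfy $\|v-v'\|>4^Lt^2$, and let $V$ be uniform on $\mathcal N$ and independent of the other variables. Since $\|Y\|^p\le2$, the sum $Y+V/t^2$ determines $V$. By \eqref{submod},
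\[
\log\#\mathcal N=h(Y+V/t^2)-h(Y)\le\big[h(Y+G/t)-h(Y)\big]+\big[h(G+V/t)-h(G)\big].
\]
Gaussians maximize entropy for a given second moment, so the last bracket is at most $n/(2t^2)$. With \eqref{decay}, this gives $\log N(\mathcal E,4^Lt^2K)\le CLne^{-cj}$.

Next, take a maximal set $\mathcal N\subseteq K$ whose distinct points satisfy $|v-v'|_2>4t^2\sqrt n$, and again let $V$ be uniform on it. The point of $\mathcal N$ nearest to $V+t^2G$ equals $V$ with probability at least $3/4$. By Fano's inequality and \eqref{submod},
\begin{align*}
\tfrac34\log\#\mathcal N-\log2&\le h(V/t+tG)-h(tG)\\
&\le\big[h(X+V/t)-h(X)\big]+\big[h(X+tG)-h(tG)\big].
\end{align*}
Since $X+V/t\in(1+16^{-j})^LK$, the first bracket is at most $16^{-j}Ln$. The second is controlled by \eqref{decay}, because $h(X+tG)\le h(Y+tG)$. So $\log N(K,4t^2\mathcal E)\le1+CLne^{-cj}$.

Finally, choose the least $j\ge0$ for which $Cne^{-cj}\le m$ in both bounds. Then $4^Lt^2\le(2n/m)^{CL}$, as required.
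\end{proof}

By the covering argument in \cite[Section 2]{BBP95}, the case $m=n$ also removes the logarithm from Litvak's upper bound. For our purposes, we need the following consequence. From now on, coordinates are chosen so that $\mathcal E=B_2^n$.

\begin{cor}\label{cor sections}
Let $1\le m<n$.
\begin{enumerate}
\item[(i)] Some subspace $E$ of codimension $m$ satisfies $K\cap E\subseteq(2n/m)^{CL}B_E$.
\item[(ii)] For every nonzero subspace $E$, there is a compact set $A\subseteq B_E$ with $|A|\ge e^{-2Lm}|B_E|$ and $A-A\subseteq(2n/m)^{CL}(K\cap E)$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Cover $K$ by at most $e^{2Lm}$ balls $x_i+t_mB_2^n$. A random orthogonal projection $P$ of rank $m$ satisfies $\p(|Px|_2<\theta|x|_2)\le(\theta\sqrt{en/m})^m$; see \cite[Lemma 2.2]{DG03}. So with $\theta=\frac12e^{-2L}\sqrt{m/(en)}$, some $P$ has $|Px_i|_2\ge\theta|x_i|_2$ for all $i$. If $x\in K\cap\ker P$ lies in the $i$-th ball, then $|Px_i|_2\le t_m$. Hence $|x|_2\le2t_m/\theta$, and we take $E=\ker P$.

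(ii) Cover $B_2^n$ by at most $e^{2Lm}$ translates of $t_mK$, and let $A$ be the largest of their intersections with $B_E$. Then $A-A\subseteq2^Lt_m(K\cap E)$.
\end{proof}

\subsection{Sections and projections}

For a compact set $A$, let $w(A)=\E\max_{x\in A}\langle G,x\rangle$ and $R(A)=\max_{x\in A}|x|_2$. If $\Gamma$ is a standard Gaussian matrix with $\ell$ rows and $S$ is a nonempty compact set of unit vectors, the inequalities of Chevet and Gordon (see \cite{Gor88,AGM15}) give
\begin{align}\label{gordon}
\E R(\Gamma A)\le w(A)+\sqrt\ell\,R(A),\qquad\E\min_{x\in S}|\Gamma x|_2\ge\tfrac12\sqrt\ell-w(S).
\end{align}

A factor $C_K$ is lost whenever two points of $K$ are added, and for small $d$ we cannot afford this even once. The following pigeonhole argument spreads the loss of Corollary \ref{cor sections} over many dimensions.

\begin{lem}[A stable section]\label{lem stable}
Let $1\le s\le n/8$ be an integer and $\Lambda=e^{CLs/n}$. There are a subspace $E$ with $\dim E>s$ and a number $W>0$ such that
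\[
w(K\cap E)\le W,\qquad R(K\cap E)\le\frac{4W}{\sqrt s},
\]
and $w(K\cap F)\ge W/\Lambda$ for every subspace $F\subseteq E$ of codimension at most $s$ in $E$.
\end{lem}

\begin{proof}
Let $W_k$ be the infimum of $w(K\cap F)$ over all $k$-dimensional subspaces $F$. It is non-decreasing in $k$. Apply Corollary \ref{cor sections} with $m=\lfloor n/2\rfloor$. Part (i) gives $W_{\lceil n/2\rceil}\le e^{CL}\sqrt n$. Part (ii) and Urysohn's inequality, $w(A)\ge\frac12\sqrt k\,(|A|/\omega_k)^{1/k}$ for $A\subseteq\R^k$, give $W_k\ge e^{-CL}\sqrt n$ for $k\ge n/4$.

Consider the dimensions $k_i=\lceil n/2\rceil-2si$ for $0\le i\le\lfloor n/(8s)\rfloor$. All of them are at least $n/4$, and there are at least $n/(16s)$ steps between them. If the constant in $\Lambda$ is large enough, it follows that $W_{k_i}<\Lambda W_{k_{i+1}}$ for some $i$. Put $W=\Lambda W_{k_{i+1}}$, and choose $E_0$ of dimension $k_i$ with $w(K\cap E_0)\le W$.

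Let $S$ be the set of unit vectors $x\in E_0$ with $(4W/\sqrt s)x\in K$. Either $S$ is empty, or $w(S)\le\sqrt s/4$. By \eqref{gordon}, some subspace $E\subseteq E_0$ of codimension $s$ in $E_0$ misses $S$. Since $K$ is star-shaped, $R(K\cap E)\le4W/\sqrt s$. Finally, the subspaces $F$ in the statement have dimension at least $k_{i+1}$.
\end{proof}

It remains to combine these sections with the projections of Section \ref{sec proj}.

\begin{proof}[Proof of Theorem \ref{thm qs}]
Composing $Q$ with an orthogonal projection shows that $D_d(K)$ is non-decreasing in $d$.

\smallskip

\noindent{\bf Case 1: Part (a) for $d>n/40$.} If $d=n-1$, the theorems of Aoki-Rolewicz, Carath\'eodory and John give $D_d(K)\le4^Ln^{L-1}\sqrt n\le n^{3L}$, which suffices. Otherwise let $m=\lfloor(n-d)/2\rfloor$, so that $m\ge(n-d)/3$. Take $E$ from Corollary \ref{cor sections}(i), and $A\subseteq B_E$ from Corollary \ref{cor sections}(ii). Theorem \ref{thm proj}(b), applied in $E$, gives a subspace $H\subseteq E$ of dimension $n-2m\ge d$ with
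\[
P_H(A-A)\supseteq c\,(m/n)e^{-2L}B_H.
\]
Therefore
\[
(2n/m)^{-CL}B_H\subseteq P_H(K\cap E)\subseteq(2n/m)^{CL}B_H.
\]
As $d>n/40$, we have $2n/m\le6/(1-d/n)\le(1-d/n)^{-C}$, and the bound follows.

\smallskip

\noindent{\bf Case 2: Part (a) for $d\le n/40$.} Let $\ell=5d$. For an integer $s$ with $\ell\le s\le n/8$, take $E$, $W$ and $\Lambda$ from Lemma \ref{lem stable}. Let $\Gamma$ be a standard Gaussian matrix with rows $g_1,\dots,g_\ell$, and let $A=\Gamma(K\cap E)\subseteq\R^\ell$. This set is compact and star-shaped, and $R(A)>0$ almost surely. Its radial function $\rho_A$ satisfies
\begin{align}\label{radial}
\rho_A(e_1)=\max_{x\in K\cap F}\langle g_1,x\rangle,\qquad F=E\cap\{g_2,\dots,g_\ell\}^\perp .
\end{align}
Given $g_2,\dots,g_\ell$, the mean of \eqref{radial} is $w(K\cap F)\ge W/\Lambda$. By rotation invariance and \eqref{gordon},
\begin{align}\label{means}
\E\rho_A(\theta)\ge W/\Lambda\quad(\theta\in\mathbb S^{\ell-1}),\qquad\E R(A)\le\big(1+4\sqrt{\ell/s}\big)W .
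\end{align}

Now take $s=\ell$. By \eqref{means}, there is $\Gamma$ for which the average of $\rho_A$ over the sphere is at least $R(A)/(5\Lambda)>0$. By Jensen's inequality, $A/R(A)$ is then a subset of $B_2^\ell$ of volume at least $(5\Lambda)^{-\ell}\omega_\ell$. Theorem \ref{thm proj}(a) gives
\[
D_d(K)\le C\Lambda^2\le Ce^{CLd/n}\le C(1-d/n)^{-CL}.
\]

\smallskip

\noindent{\bf Case 3: Part (b).} It is enough to prove that $D_d(K)\le1+C\eps$ for $\eps\le1/10$. Use the construction of Case 2 with $s=\lceil C_0\eps^{-3}\ell\rceil$. Choose the absolute constant $C_0$ so large that $4\sqrt{\ell/s}\le\eps$ and that $\eta=e^{-\eps^2s/32}$ satisfies $3\eta\le(c_0\eps)^\ell$. If the constant $c$ in the hypothesis is small enough, then $s\le n/8$ and $\Lambda\le1+\eps$.

The radius $R(A)$ is a $4W/\sqrt s$-Lipschitz function of $\Gamma$. For fixed $F$, the maximum in \eqref{radial} is a $4W/\sqrt s$-Lipschitz function of $g_1$. Gaussian concentration therefore gives, for every unit vector $\theta$,
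\[
\p\big(R(A)>(1+2\eps)W\big)\le\eta,\qquad\p\big(\rho_A(\theta)<(1-2\eps)W\big)\le\eta .
\]
By Markov's inequality, there is $\Gamma$ for which $R(A)\le(1+2\eps)W$, while $\rho_A\ge(1-2\eps)W$ outside a set of directions of normalized measure at most $3\eta$. Theorem \ref{thm proj}(c) applies to the set $B_2^\ell\cap\frac1{(1-2\eps)W}A$, and yields
\[
D_d(K)\le\frac{1+2\eps}{(1-2\eps)(1-\eps)}\le1+C\eps .\qedhere
\]
\end{proof}

\subsection{Mixed quasi-norms and Theorem \ref{thm qs}}

We have not optimized the power of $\eps$ or the absolute constants. The dependence on $C_K$, however, can be tested on the space $\ell_p^m(\ell_2^k)$. It has dimension $n=mk$ and quasi-norm
\[
\|x\|=\Big(\sum_{i=1}^m|x_i|_2^p\Big)^{1/p},\qquad x_i\in\R^k,
\]
so that $C_K=2^{1/p-1}$ when $m\ge2$.

\begin{prp}\label{prp sharp}
Let $0<p\le1$ and $0<\lambda<1$. There is $m\ge2$ such that for all sufficiently large $k$ and all $\lambda n\le d\le n$, the unit ball $K$ of $\ell_p^m(\ell_2^k)$ satisfies
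\[
D_d(K)\ge\frac1{4e}(1-\lambda)^{-\frac12\log_2C_K}.
\]
\end{prp}

\begin{proof}
We may assume that $d=\lceil\lambda n\rceil$. Let $v=\sqrt{1-\lambda}$ and $1/r=1/p-1/2$. Choose integers $1\le j<m$ such that $\mu=1-j/m$ lies between $(v+v^2)/2$ and $v$. As $k\to\infty$,
\[
\frac{d-jk}d\longrightarrow\theta:=\frac{\mu-v^2}{1-v^2}\ge\frac v4 .
\]
Let $\mathcal A$ be the set of all $a\in(0,\infty)^m$ such that each $a_i^r$ is an integer multiple of $r/m$ and $\sum_ia_i^r\le1+r$. This set is finite and does not depend on $k$. Put $|x|_a^2=\sum_i|x_i|_2^2/a_i^2$. For every $x\in K$ there is $a\in\mathcal A$ with $a_i^r\ge|x_i|_2^p$ for all $i$, and then $|x|_a\le1$.

Suppose that $E$, $Q$ and $D$ satisfy \eqref{def D}. For some $a\in\mathcal A$, the ellipsoid $Q\{x\in E:|x|_a\le1\}$ covers at least a fraction $1/\#\mathcal A$ of $\mathbb S^{d-1}$. Let $\sigma$ be its $(jk+1)$-th largest semi-axis, and let $F$ be the span of its $d-jk$ shortest axes. Every point $y$ of the ellipsoid has $|P_Fy|_2\le\sigma$. For $y$ uniform on the sphere, $|P_Fy|_2^2\to\theta$ in probability. Hence $\sigma\ge\sqrt v/4$ once $k$ is large in terms of $p$ and $\lambda$.

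There is a subspace of $E$ of dimension $jk+1$ on which $|Qx|_2\ge\sigma|x|_a$. It contains a vector $x$ with $|x|_a=1$ that vanishes on the $j$ blocks with the largest $a_i$. By H\"older's inequality,
\[
\|x\|\le\Big(\sum_{i:\,x_i\ne0}a_i^r\Big)^{1/r}\le\big(\mu(1+r)\big)^{1/r}\le ev^{1/r}.
\]
Since $|Qx|_2\le D\|x\|$, we conclude that $D\ge v^{1/2-1/r}/(4e)=v^{-(1/p-1)}/(4e)$.
\end{proof}

So for $C_K\ge2$ the exponent in \eqref{main} has the right order, for every proportion $\lambda$. In these examples, $D_d(K)\le2$ also forces $\lambda\le C/\log C_K$. Thus, for fixed $\eps$, the dimension in Theorem \ref{thm qs}(b) has the right order as well.

\end{document}
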